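\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Greedy Binary Separation Coding:\\ A Short Proof of the Shannon Length Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy Binary Separation Coding (GBSC) splits a finite alphabet of symbols with positive probabilities as evenly as possible, among all two-part partitions, and then recurses. Zhang, Sun and Chen proved that it gives no symbol a longer codeword than Shannon coding does. We derive their theorem from one statement, whose proof takes a few lines: every proper subset of a node at depth $k$ has probability less than $2^{-k}$. The same argument gives the Shannon length bound for a polynomial-time variant of GBSC with any number $D\ge2$ of code letters. Both results assume that the questions are unrestricted.
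\end{abstract}

\section{Introduction}

We begin with the exercise of Cover and Thomas \cite{cover} that motivated Zhang, Sun and Chen \cite{zsc}.

\begin{example}[Greedy tasting]\label{wine}
Exactly one of six bottles is spoiled, with probabilities $(8,6,4,2,2,1)/23$. One sip of a mixture tells us whether the spoiled bottle went into it. Suppose that we always divide the remaining suspects as evenly as we can. Naming the bottles by their weights, one such strategy makes the splits
\[
(8,4\mid 6,2,2,1),\quad (8\mid4),\quad (6\mid 2,2,1),\quad (2\mid 2,1),\quad (2\mid1).
\]
It identifies the six bottles after $2,2,2,3,4,4$ sips, respectively. Their Shannon code lengths $\lceil-\log_2p\rceil$ are $2,2,3,4,4,5$.
\end{example}

No bottle needs more sips than its Shannon length. The main theorem of \cite{zsc} (Theorem~1 there, with the symbol-by-symbol form in Proposition~5) says that this strategy, called GBSC, has the same guarantee for every distribution. The proof in \cite{zsc} is the only earlier one we know. It supposes that a heavy node lies too deep and carries two inequalities up the path to the root, where they give a contradiction.

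Balanced splitting has a longer history. Garey and Graham \cite{gg} studied it for equally likely objects and a prescribed family of tests. For Fano coding, which only cuts the sorted list of symbols, bounds on the expected length were proved by Kraj\v{c}i et al.\ \cite{klmm} and Szewczyk \cite{szewczyk}. Fano coding is a different code: it cannot make the first split in Example~\ref{wine}.

In this note we give a shorter, direct proof of the theorem of \cite{zsc}, for every symbol and every way of breaking ties. We keep their observation that moving symbols across an optimal split cannot improve it. Our contribution is the statement to be proved by induction, which concerns the proper subsets of a node.

\section{Model}

Let $X$ be a random variable with finite alphabet $\mathcal X$, and write $p(S)=\sum_{x\in S}p(x)$ for $S\subseteq\mathcal X$. We assume that every $p(x)$ is positive, as is needed for the Shannon lengths to be defined. Logarithms have base $2$ unless another base is shown.

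We determine $X$ by asking whether it belongs to sets of our choice. Any set may be used, as in the theorem of \cite{zsc}. A strategy is a decision tree, and we identify each node with the set of values still possible there. Thus the root is $\mathcal X$ and has depth $0$, the children of a node partition it, and the leaves are the singletons. The code length $\ell(x)$ is the depth of the leaf $\{x\}$.

\section{Greedy Binary Separation Coding}

\subsection{Definition}

\begin{definition}[\cite{zsc}]
A partition $\{A,B\}$ of $S$ is optimal if it minimizes $|p(A)-p(B)|$. A GBSC tree is a decision tree in which the two children of each internal node form an optimal partition of that node.
\end{definition}

Since $p(A)+p(B)=p(S)$ is fixed, a partition is optimal exactly when its heavier part is as light as possible.

\subsection{Intuition}

One would like each question to halve the probability of the current node. This can fail, as the weights along one branch of Example~\ref{wine} show.

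\begin{center}
\begin{tabular}{clcc}
\toprule
Depth & Node & Weight & Heaviest proper subset\\
\midrule
0 & $8,6,4,2,2,1$ & 23 & 22\\
1 & $6,2,2,1$ & 11 & 10\\
2 & $2,2,1$ & 5 & 4\\
3 & $2,1$ & 3 & 2\\
\bottomrule
\end{tabular}
\end{center}

The last column, however, falls by at least half at every step. This is all we need, because a symbol that has not yet been identified forms a proper subset of its node. (A related quantity, the probability of the surviving wrong candidates, appears in Golovin and Krause's analysis of greedy querying \cite{gk}.)

\subsection{Analysis}

Let $L_g=\sum_xp(x)\ell(x)$ and $L_s=\sum_xp(x)\lceil-\log p(x)\rceil$ be the expected lengths of GBSC and of Shannon coding.

\begin{theorem}[Zhang, Sun and Chen]\label{main}
In every GBSC tree, $\ell(x)\le\lceil-\log p(x)\rceil$ for all $x\in\mathcal X$. In particular, $L_g\le L_s$.
\end{theorem}

As $\lceil u\rceil<u+1$, the theorem gives their entropy bound as well.

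\begin{corollary}
$L_g<H(X)+1$.
\end{corollary}

The theorem is the one-element case of the following proposition.

\begin{proposition}\label{halving}
If $A$ is a node at depth $k$ of a GBSC tree and $T\subsetneq A$, then $p(T)<2^{-k}$.
\end{proposition}

\begin{proof}
We use induction on $k$. We have $p(T)<p(A)$, which settles $k=0$. For $k\ge1$, let $B$ be the sibling of $A$. Then $p(T)\le p(B)$, since otherwise $T$ and its complement in the parent $A\cup B$ would both be lighter than $A$, contrary to optimality. As $T\cup B$ is a proper subset of the parent,
\[
2p(T)\le p(T\cup B)<2^{-(k-1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The case $\ell(x)=0$ is trivial. Otherwise $\{x\}$ is a proper subset of its parent, so $p(x)<2^{-(\ell(x)-1)}$. Hence the integer $\ell(x)-1$ is less than $-\log p(x)$, which means that $\ell(x)\le\lceil-\log p(x)\rceil$. Averaging gives $L_g\le L_s$.
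\end{proof}

This completes the proof. For comparison, the argument of \cite{zsc} fixes a node that is too deep, together with its sibling. It bounds from below both the ancestors of that node and the subtrees hanging off them. The probability of the fixed sibling is carried as an additive term, and the exchange of symbols is made in both the base case and the inductive step. Unwinding our induction from $T=\{x\}$ gives the ancestors of $\{x\}$ with the sibling of $\{x\}$ deleted, so the same doubling underlies both proofs. Allowing $T$ to be any proper subset removes the fixed path, the additive term and the second inductive inequality, and it makes the base case immediate.

\section{A Greedy Algorithm Based on the Proof}

Finding an optimal partition is NP-hard, since it solves the \textsc{Partition} problem \cite{karp}. But our proof used optimality only to get $p(T)\le p(B)$, and this inequality is easy to arrange. We do so for $D\ge2$ code letters, where a question may divide a node into any $D$ parts.

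\begin{definition}
A partition into $D$ parts, some possibly empty, is fair if $p(T)\le p(B)$ whenever $T$ is a proper subset of one part and $B$ is another part.
\end{definition}

In fair division this condition is known as envy-freeness up to any good \cite{ckm}, here for agents with the same additive valuation. A standard rule achieves it.

\begin{quote}
\textbf{Lightest-part rule.} Start with $D$ empty parts. Take the symbols of the node in order of nonincreasing probability, and put each into a part that is currently lightest.
\end{quote}

\begin{proposition}[{\cite[Lemma 1]{bkv}}]\label{rule}
The lightest-part rule produces a fair partition.
\end{proposition}

\begin{proof}
Let $T$ be a proper subset of a part $A$, and let $z$ be the last symbol put into $A$. No symbol of $A$ is lighter than $z$, so $p(T)\le p(A\setminus\{z\})$. When $z$ was placed, $A\setminus\{z\}$ was a lightest part, and no part has lost weight since.
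\end{proof}

\begin{theorem}\label{dary}
Starting from $\mathcal X$, split every node with at least two symbols by a fair partition into $D$ parts, and take the nonempty parts as its children. The resulting tree satisfies $\ell(x)\le\lceil-\log_Dp(x)\rceil$ for all $x\in\mathcal X$.
\end{theorem}

\begin{proof}
Fairness forbids a part with two or more symbols next to an empty part. So children are smaller than their parents, and the construction terminates.

We claim that $p(T)<D^{-k}$ for every proper subset $T$ of a node $A$ at depth $k$. This is clear for $k=0$. If $A$ has parent $S$, then each of the other $D-1$ parts of $S$ has probability at least $p(T)$, so by induction
\[
D\,p(T)\le p\bigl(T\cup(S\setminus A)\bigr)<D^{-(k-1)}.
\]
Now take $T=\{x\}$ as in the proof of Theorem~\ref{main}.
\end{proof}

Let $n=|\mathcal X|$. After one initial sort, the lightest-part rule splits a node $S$ with $O(D|S|)$ additions and comparisons, and it leaves each part sorted. There are at most $n-1$ internal nodes, so a tree as in Theorem~\ref{dary} can be built with $O(Dn^2)$ operations.

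\section{Future Work}

Greedy splitting is also tested experimentally in \cite{zsc} with restricted questions, such as the intervals of their DNA detection problem. The bound on individual lengths does not extend to that setting.

\begin{example}[Interval questions]
Give the positions $1,\dots,6$ the probabilities $(8,1,16,1,8,30)/64$, and always ask the most balanced interval question. The first question separates position $6$ from the others. Among positions $1,\dots,5$, the next question splits off $\{2,3\}$ or $\{3,4\}$. Position $3$ therefore needs three questions, although its Shannon length is $2$.
\end{example}

Our proof breaks down here because the split that separates $T$ from the rest of the parent need not be available. It would be interesting to know which families of questions satisfy Proposition~\ref{halving} up to a constant factor. Any such family would give the Shannon lengths up to an additive constant.

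\section{Conclusion}

In a GBSC tree, adding the sibling of a node to a proper subset of that node gives a proper subset of the parent with at least twice the probability. The theorem of Zhang, Sun and Chen follows from this fact alone. Since the fact needs only fair splits, the guarantee also holds for the lightest-part rule, in both the binary and the $D$-ary case, as long as the questions are unrestricted.

\end{document}
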